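# Transfer Learning of Linear Regression with Finite-Precision Pretrained Models: An All-or-Nothing Threshold between a Model and Its Training Set

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a transfer learner loses by receiving overparameterized pretrained models instead of their training sets. We consider minimum $\ell_2$-norm models with $d$ weights, trained on $\widetilde n<d$ noisy examples whose Gaussian inputs are finely rounded to $q$ bits. The answer depends on the number $B$ of bits kept per weight, and it changes abruptly at
$$B^\star=\frac{\widetilde n\,d}{d-\widetilde n}\,q .$$
Below $(1-o(1))B^\star$, no test distinguishes the stored model from one trained on unrounded inputs. Above $(1+o(1))B^\star$, in high dimension, it is statistically equivalent to its whole training set. The optimal transfer error therefore jumps at $B^\star$. Underparameterized models have no such jump. At high precision, lattice reduction also removes the overparameterization bias for arbitrary input distributions on a grid.

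## 1 Introduction

Transfer learning often has access to pretrained models but not to their training data. Boharon and Dar (2026) study this setting for linear regression. An overparameterized least-squares model sees only the projection of the true parameters onto the span of its training inputs, and the target learner does not know this span. For isotropic Gaussian inputs the projection averages to $(\widetilde n/d)\mathbf I_d$, and they correct the resulting bias with a scalar factor. For anisotropic inputs they choose a scalar by validation.

Their analysis treats inputs and weights as real numbers. Recorded inputs lie on a grid, so their span is one of countably many subspaces, and the weights lie in that subspace. This raises the following questions: *Does a pretrained model really tell the target learner less than its training set? If the weights reveal their subspace, how many bits does this take? Do fewer bits give part of the benefit?*

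We answer these questions for inputs rounded to $q$ bits and weights rounded to $B$ bits. Suppose that $\widetilde n/d$ tends to a constant in $(0,1)$ and that $q\gg\log d$.

Rounding the inputs perturbs the weights from about the $q$th bit onward. Nevertheless, we prove that **up to $(1-o(1))B^\star$ bits per weight, the model is close in total variation to one trained on unrounded inputs**. The value $B^\star$ exceeds $q$ by a factor of more than $\widetilde n$.

Slightly more precision changes the answer completely. **From $(1+o(1))B^\star$ bits per weight, the model determines its training set.** There is no partial benefit outside this narrow window.

The jump occurs only under overparameterization. As a result, **at high precision, models trained on fewer examples can be better for transfer than models trained on more**, even when both are used optimally.

## 2 Related Works

**Transfer from Models and from Datasets:** Dar et al. (2024) and Boharon and Dar (2026) transfer from least-squares models, whereas Li et al. (2022) use the source datasets. We show that weight precision moves the problem from the first setting to the second. Han and Xu (2023) prove that the law of the minimum-norm model is universal across input distributions, as seen by Lipschitz test functions. Comparing arbitrary transfer methods calls for total variation, and we find the precision at which closeness in that sense ends.

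**Hidden Lattices:** Our decoder is a real-valued form of the orthogonal lattice attack of Nguyen and Stern (1999). Lattice reduction has also been used for regression (Gamarnik et al., 2019) and for gradient inversion (Li et al., 2024).

The closest work is by Notarnicola and Wiese (2021), who recover a hidden lattice from a combination of its basis vectors modulo a large integer. In our notation, the part of their *proven* sufficient bit length that depends on $q$ is $\widetilde n(\widetilde n+1)q$. Theorem 4.1 is the analogue of that bound. Under the Gaussian *heuristic* for lattices they obtain $\widetilde ndq/(d-\widetilde n)$, so the expression $B^\star$ already appears in their work. We prove that this value suffices in our setting. Our main result is the converse: below it, the lattice cannot even be detected.

**Tools and Terminology:** Approximation by rational subspaces of bounded height goes back to Schmidt (1967); see Pfitscher (2024) for counting results in fixed dimension. We need estimates that remain useful as the dimension grows. We bound Gaussian lattice sums through an extremal sublattice, an idea used by Regev and Stephens-Davidowitz (2017). The term "all-or-nothing" follows Reeves et al. (2019).

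## 3 Problem Formulation and Notations

Let $[\cdot]_k$ round every entry to the nearest multiple of $2^{-k}$. We write $|\cdot|$ for the Euclidean norm and $d_{\mathrm{TV}}$ for the total variation distance between laws.

**Source tasks.** There are $m$ sources with independent data. Source $j$ has an input matrix $\mathbf Z_j\in(2^{-q}\mathbb Z)^{\widetilde n\times d}$, where $q\ge1$. Its labels and its model are
$$\mathbf v_j=\mathbf Z_j\boldsymbol\theta_j+\boldsymbol\xi_j,\qquad \boldsymbol\xi_j\sim\mathcal N(\mathbf 0,\sigma_\xi^2\mathbf I),\qquad \widehat{\boldsymbol\theta}_j=\mathbf Z_j^+\mathbf v_j .$$
It releases the *stored model* $[\widehat{\boldsymbol\theta}_j]_B$. The projector onto its training subspace is $\mathbf P_j=\mathbf Z_j^+\mathbf Z_j$. Unless stated otherwise, $2\le\widetilde n<d$. We drop $j$ when discussing one source.

**Target task.** We follow Boharon and Dar (2026). The target has $n$ examples $\mathbf y=\mathbf X\boldsymbol\beta+\boldsymbol\epsilon$, with input covariance $\boldsymbol\Sigma_{\mathbf x}$ and noise variance $\sigma_\epsilon^2$. The parameters satisfy $\boldsymbol\beta\sim\mathcal N(\mathbf 0,\frac bd\mathbf I)$ and $\boldsymbol\theta_j=\mathbf H_j\boldsymbol\beta+\boldsymbol\eta_j$, with independent $\boldsymbol\eta_j\sim\mathcal N(\mathbf 0,\frac{\sigma_\eta^2}d\mathbf I)$. The expected test error of $\widehat{\boldsymbol\beta}$ is $\sigma_\epsilon^2+\mathbb E\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|_{\boldsymbol\Sigma_{\mathbf x}}^2$.

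**Constants.** Fix $K\ge2$ with $K^{-1}\le\sigma_\xi\le K$, and a tolerance $\varepsilon\in(0,1)$. Put
$$\ell=\log_2(Kdq/\varepsilon).$$
The symbols $C_0$ and $C$ denote sufficiently large absolute constants.

### 3.1 The Proposed Debiasing by Subspace Recovery

**Algorithm 1.** Set $R=2^{B/\widetilde n-q-C_0\ell}$.

1. For each $j$, compute an LLL-reduced basis of the integer lattice $\{(\mathbf u,\,2^B\mathbf u^T[\widehat{\boldsymbol\theta}_j]_B):\mathbf u\in\mathbb Z^d\}$.
2. Keep the basis vectors of length at most $R$. Let $\widehat{\mathbf P}_j$ project onto the orthogonal complement of their $\mathbf u$-parts.
3. For a transfer strength $\alpha_{\mathrm{TL}}>0$, return
$$\widehat{\boldsymbol\beta}_{\mathrm{TL}}\in\arg\min_{\mathbf b}\ |\mathbf y-\mathbf X\mathbf b|^2+n\alpha_{\mathrm{TL}}\sum_{j=1}^m\big|\widehat{\mathbf P}_j\mathbf b-[\widehat{\boldsymbol\theta}_j]_B\big|^2 .$$

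Step 3 is the objective of Boharon and Dar with $\widehat{\mathbf P}_j$ in place of $(\widetilde n/d)\mathbf I_d$. The algorithm runs in polynomial time. Its *exhaustive version* keeps all lattice vectors of length at most $R$.

## 4 The General Case: Arbitrary Inputs on a Grid

We begin without any distributional assumption on the inputs. The proofs are in Appendix C.

**Theorem 4.1.** *Let the entries of $\mathbf Z$ be arbitrary multiples of $2^{-q}$ in $[-K,K]$, and let $\boldsymbol\theta$ be arbitrary. If*
$$B\ge\widetilde n(\widetilde n+1)(q+C\ell)+\widetilde nd/2,\tag{1}$$
*then $\widehat{\mathbf P}=\mathbf P$ with probability at least $1-\varepsilon$ over the label noise.*

**Corollary 4.2.** *Let the source inputs be i.i.d. from any distribution on this finite grid with a nonsingular second moment matrix, and let $\mathbf H_j=\mathbf I_d$. Fix $d,\widetilde n,q,\alpha_{\mathrm{TL}}$ and $n\ge1$. If $m\to\infty$ and $B$ satisfies (1) with $\varepsilon=m^{-2}$, then $\widehat{\boldsymbol\beta}_{\mathrm{TL}}\to\boldsymbol\beta$ in probability.*

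Thus, **with enough precision, debiasing needs neither isotropy nor knowledge of the source covariance**. Next we determine how much precision is needed for Gaussian inputs.

## 5 Weight Precision Decides What a Pretrained Model Is Worth

**Assumption 5.1.** $\mathbf Z=[\mathbf Z^\circ]_q$, where the rows of $\mathbf Z^\circ$ are i.i.d. $\mathcal N(\mathbf 0,\boldsymbol\Sigma_{\mathbf z})$ and $K^{-1}\mathbf I\preceq\boldsymbol\Sigma_{\mathbf z}\preceq K\mathbf I$.

With $\mathbf v^\circ=\mathbf Z^\circ\boldsymbol\theta+\boldsymbol\xi$, we call $(\mathbf Z^\circ,\mathbf v^\circ)$ the *ideal dataset* and $\widehat{\boldsymbol\theta}^\circ=(\mathbf Z^\circ)^+\mathbf v^\circ$ the *ideal model*. Neither involves rounding. The relative width of the transition window is
$$\Delta=C\,\frac{d}{d-\widetilde n}\cdot\frac{\ell}{q}.$$
For fixed $K$ and $\varepsilon$, it vanishes in the proportional regime when $q\gg\log d$. It also vanishes in fixed dimension as $q\to\infty$.

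### 5.1 Below the Threshold

**Theorem 5.2.** *Under Assumption 5.1, let $|\boldsymbol\theta|\le K$ and $\Delta\le1/2$. Let $\mathbf U$ be independent and uniform on $[-\frac12,\frac12]^d$. If $C\ell\le B\le(1-\Delta)B^\star$, then*
$$d_{\mathrm{TV}}\big([\widehat{\boldsymbol\theta}]_B+2^{-B}\mathbf U,\ \widehat{\boldsymbol\theta}^\circ\big)\le\varepsilon.\tag{2}$$

The proof is in Appendices D and E. The term $2^{-B}\mathbf U$ fills the discarded bits with random ones, and rounding removes it. Hence the stored model and the ideal model can each simulate the other without knowledge of $\boldsymbol\theta$. No computational restriction is involved.

Underparameterized models satisfy the same conclusion with no upper limit on $B$.

**Proposition 5.3.** *Under Assumption 5.1, let $|\boldsymbol\theta|\le K$, $d\le\widetilde n\le Kd$ and $q\ge C\ell$. Then (2) holds for every $B\in[C\ell,\infty]$.*

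### 5.2 Above the Threshold

**Theorem 5.4.** *Under Assumption 5.1, let $\Delta\le1/2$ and $B\ge(1+\Delta)B^\star$. The following hold with probability at least $1-\varepsilon$.*

1. *The exhaustive version of Algorithm 1 returns $\widehat{\mathbf P}=\mathbf P$. So does the polynomial-time version if $B\ge(1+\Delta)B^\star+\widetilde nd/2$.*
2. *If also $d-\widetilde n\ge C\ell$, then the nonzero vectors $\mathbf z\in(2^{-q}\mathbb Z)^d$ with $\mathbf P\mathbf z=\mathbf z$ and $\mathbf z^T\boldsymbol\Sigma_{\mathbf z}^{-1}\mathbf z\le1.4\,d$ are exactly the training inputs and their negatives.*

The proof is in Appendix F. The model interpolates, so evaluating it on the recovered inputs gives the labels up to rounding error. When $q\gg d-\widetilde n$, the term $\widetilde nd/2$ is $o(B^\star)$, and subspace recovery reaches the threshold in polynomial time.

A heuristic count explains the location of $B^\star$. The stored model has about $dB$ bits. Of these, $\widetilde nB$ describe its noisy position inside the training subspace. The other $(d-\widetilde n)B$ must describe $\widetilde ndq$ input bits. The count does not explain why a model just short of $B^\star$ gives no benefit at all, which is the content of Theorem 5.2.

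### 5.3 Optimal Transfer with Multiple Pretrained Models

Let $\bar{\mathcal E}_{\mathrm{stored}}$ be the smallest expected test error of any estimator that uses the target data and the $m$ stored models. Define $\bar{\mathcal E}_{\mathrm{models}}$ and $\bar{\mathcal E}_{\mathrm{data}}$ in the same way for the $m$ ideal models and the $m$ ideal datasets.

**Assumption 5.5 (Asymptotic setting).** As $d\to\infty$, we have $d/\widetilde n\to\gamma_{\mathrm{src}}\in(0,\infty)\setminus\{1\}$, $\min(q,B)/\log d\to\infty$ and $m,q\le d^{O(1)}$. The values $b,\sigma_\xi>0$ and $\sigma_\eta\ge0$ are fixed. The operator norms of $\mathbf H_j$, $\boldsymbol\Sigma_{\mathbf x}$, $\boldsymbol\Sigma_{\mathbf z}$ and $\boldsymbol\Sigma_{\mathbf z}^{-1}$ are uniformly bounded. The target sample size is arbitrary.

**Theorem 5.6.** *Under Assumptions 5.1 and 5.5:*

- *If $\gamma_{\mathrm{src}}>1$ and $\limsup B/B^\star<1$, then $\bar{\mathcal E}_{\mathrm{stored}}-\bar{\mathcal E}_{\mathrm{models}}\to0$.*
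- *If $\gamma_{\mathrm{src}}>1$ and $\liminf B/B^\star>1$, then $\bar{\mathcal E}_{\mathrm{stored}}-\bar{\mathcal E}_{\mathrm{data}}\to0$.*
- *If $\gamma_{\mathrm{src}}<1$, then $\bar{\mathcal E}_{\mathrm{stored}}-\bar{\mathcal E}_{\mathrm{models}}\to0$, however large $B$ is.*

A simple case shows the size of the jump. Both results are proved in Appendix G.

**Proposition 5.7.** *Suppose also that $m$ is fixed, $\mathbf H_j=\boldsymbol\Sigma_{\mathbf x}=\boldsymbol\Sigma_{\mathbf z}=\mathbf I_d$, $\sigma_\eta=0$ and $n=0$. Let $\mu_\gamma$ be the Marchenko–Pastur law with ratio $\gamma=\gamma_{\mathrm{src}}/m$. Then*
$$\bar{\mathcal E}_{\mathrm{models}}-\sigma_\epsilon^2\to\frac{b\nu}{\nu+mb},\qquad \bar{\mathcal E}_{\mathrm{data}}-\sigma_\epsilon^2\to\int\frac{\gamma\sigma_\xi^2\,d\mu_\gamma(t)}{t+\gamma\sigma_\xi^2/b},$$
*where*
$$\nu=\begin{cases}(\gamma_{\mathrm{src}}-1)b+\gamma_{\mathrm{src}}^2\sigma_\xi^2/(\gamma_{\mathrm{src}}-1)&\text{for }\gamma_{\mathrm{src}}>1,\\ \gamma_{\mathrm{src}}\sigma_\xi^2/(1-\gamma_{\mathrm{src}})&\text{for }\gamma_{\mathrm{src}}<1.\end{cases}$$

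For $m=10$, $b=1$ and $\sigma_\xi^2=0.1$, these formulas give:

| Examples per source | Weight precision | Limit of $\bar{\mathcal E}_{\mathrm{stored}}-\sigma_\epsilon^2$ |
|---|---|---|
| $0.5d$ | $0.99B^\star$ | 0.123 |
| $0.5d$ | $1.01B^\star$ | 0.024 |
| $1.1d$ | unlimited | 0.091 |

Here **about 2% more bits reduce the optimal excess error fivefold**. The overparameterized models then beat exact models trained on more than twice as many examples.

## 6 Conclusion

The gap between transfer from overparameterized models and transfer from their datasets is governed by one precision threshold. Below it, the idealized Gaussian model is accurate for every transfer method. Above it, the gap disappears. The threshold diverges relative to $\widetilde nq$ as $\widetilde n/d\to1$, and underparameterized models never reach the second regime.

## References

- W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Math. Ann.* 296, 1993.
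- D. Boharon and Y. Dar. Transfer learning of linear regression with multiple pretrained models: Benefiting from more pretrained models via overparameterization debiasing. arXiv:2602.16531, 2026.
- Y. Dar, D. LeJeune and R. G. Baraniuk. The common intuition to transfer learning can win or lose: Case studies for linear regression. *SIAM J. Math. Data Sci.* 6, 2024.
- D. Gamarnik, E. C. Kızıldağ and I. Zadik. Inference in high-dimensional linear regression via lattice basis reduction and integer relation detection. arXiv:1910.10890, 2019.
- Q. Han and X. Xu. The distribution of ridgeless least squares interpolators. arXiv:2307.02044, 2023.
- A. K. Lenstra, H. W. Lenstra and L. Lovász. Factoring polynomials with rational coefficients. *Math. Ann.* 261, 1982.
- Q. Li et al. Perfect gradient inversion in federated learning: A new paradigm from the hidden subset sum problem. arXiv:2409.14260, 2024.
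- S. Li, T. Cai and H. Li. Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. *J. R. Stat. Soc. B* 84, 2022.
- P. Nguyen and J. Stern. The hardness of the hidden subset sum problem and its cryptographic implications. *CRYPTO*, 1999.
- L. Notarnicola and G. Wiese. The hidden lattice problem. arXiv:2111.05436, 2021.
- R. Pfitscher. Counting rational approximations on rank one flag varieties. arXiv:2410.16508, 2024.
- G. Reeves, J. Xu and I. Zadik. The all-or-nothing phenomenon in sparse linear regression. *COLT*, 2019.
- O. Regev and N. Stephens-Davidowitz. A reverse Minkowski theorem. *STOC*, 2017.
- W. M. Schmidt. On heights of algebraic subspaces and Diophantine approximations. *Ann. of Math.* 85, 1967.

# Appendices

## A Limitations

The sharp threshold requires $\Delta\to0$. It does not cover coarse inputs such as binary features, for which only the results of Section 4 apply. The labels are real-valued and training is exact before the final rounding. Rounded labels may change the threshold.

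At realistic sizes $B^\star$ far exceeds standard floating-point precision, so Algorithm 1 is not a practical method. We do not claim that the search in part 2 of Theorem 5.4 is efficient. The constants are not optimized, and we report no experiments.

## B Conventions and Standard Facts

In Appendices B–F we drop boldface and write $n$ for $\widetilde n$. Put
$$Q=2^q,\qquad D=2^\ell,\qquad \phi=\frac d{d-n},\qquad \tau=n\phi,\qquad W=QZ .$$
Then $W$ is an integer matrix and $B^\star=\tau q$.

Constants in $O(\cdot)$ may depend on constants already chosen, but not on later ones, and $C$ is chosen last. In Section 5 we have $D\ge q/\varepsilon\ge C/\varepsilon$. So $D$ is large there, and an error $O(1/D)$ is at most $\varepsilon$. An event is *likely* if it fails with probability $O(1/D)$. We write $V\approx V'$ if $d_{\mathrm{TV}}(V,V')=O(1/D)$.

The letters $g,g',g'',G$ denote independent arrays whose entries are i.i.d. with density $e^{-\pi t^2}$. For $t>0$ and $V$ independent of $g$,
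$$d_{\mathrm{TV}}(tg,\,tg+y)\le|y|/t,\qquad d_{\mathrm{TV}}\big([V+tg]_B+2^{-B}U,\ V+tg\big)\le d\,2^{-B}/t.\tag{3}$$
Both bounds hold because the one-dimensional density is unimodal with maximum $1/t$.

For a lattice $L$ of rank $j$, let $\lambda_i(L)$ be its successive minima and $L^*$ its dual. Put $\Theta(L)=\sum_{u\in L}e^{-\pi|u|^2}$ and $\det\{0\}=1$. A sublattice is *primitive* if it contains all points of the ambient lattice in its span. We use the following facts.

- **Minkowski.** $L$ has linearly independent vectors $u_1,\dots,u_j$ with $\prod_i|u_i|\le j^{j/2}\det L$.
- **Transference** (Banaszczyk, 1993, Theorem 2.1). $\lambda_j(L)\lambda_1(L^*)\le j$.
- **LLL** (Lenstra et al., 1982, Proposition 1.12). The first $i$ vectors of a reduced basis have length at most $2^{(j-1)/2}\lambda_i(L)$.
- **Poisson summation.** $\Theta(L)=\Theta(L^*)/\det L$, and the Gaussian sum over any translate of $L$ is at most $\Theta(L)$.
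- **Shell count.** At most $2N(3r)^{N-1}$ points of $\mathbb Z^N$ have sup norm $r\ge1$.

## C Proofs for Section 4

**Lemma C.1.** *Fix $Z$ with $\|Z\|\le D^2$. Suppose that $\ker W$ is spanned by integer vectors of length at most $\mu$, and that*
$$B\ge n\big(\log_2(Q\mu)+(C_0+1)\ell\big).$$
*Then the exhaustive version of Algorithm 1 returns $P$ with probability at least $1-1/D$. With $nd/2$ further bits, so does the LLL version.*

*Proof.* A lattice vector of length at most $R$ has $|u|\le R$ and $|u^T\widehat\theta|\le DR2^{-B}$. Put $k=Wu\in\mathbb Z^n$, so that $|k|\le QD^2R$. The variable $u^T\widehat\theta=Q^{-1}k^T(ZZ^T)^+v$ depends on $u$ only through $k$. Since $k$ is in the range of $Z$, this variable is Gaussian with standard deviation at least $|k|/(QD^5)$.

By the shell count and $n\ge2$, the probability that some such lattice vector has $k\ne0$ is at most
$$\sum_{0<|k|\le QD^2R}\frac{D^6QR\,2^{-B}}{|k|}\le D^{O(n)}(QR)^n2^{-B}=D^{(O(1)-C_0)n}\le\frac1D .$$
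Conversely, if $Wu=0$, then $u^T\widehat\theta=0$, and the lattice vector of $u$ has length at most $\sqrt d\,|u|$. The hypothesis gives $\sqrt d\,\mu\le R$, so the $u$-parts of the short vectors span exactly $\ker W$.

With the further bits, $2^{d/2}\sqrt d\,\mu\le R$. The first $\dim\ker W$ reduced basis vectors are then kept. ∎

*Proof of Theorem 4.1.* By Cramer's rule, $\ker W$ is spanned by vectors whose nonzero entries are signed minors of $W$. Since $\|W\|\le QD$, we can take $\mu=\sqrt d\,(QD)^n$ in Lemma C.1. ∎

*Proof of Corollary 4.2.* With probability at least $1-1/m$, all projectors are correct. Let $w$ be the fixed coefficient of the penalty in Step 3, and let $r_j$ be the rounding errors. Then
$$\Big(\frac{X^TX}{mw}+\frac1m\sum_jP_j\Big)(\widehat\beta_{\mathrm{TL}}-\beta)=\frac{X^T\epsilon}{mw}+\frac1m\sum_j\big(P_j\eta_j+Z_j^+\xi_j+P_jr_j\big).$$
The matrix on the left tends to $\mathbb EP$. This limit is positive definite, because no nonzero vector is almost surely orthogonal to the inputs.

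The vectors $P_j\eta_j+Z_j^+\xi_j$ are i.i.d. and centered. They have finite variance because $Z_j$ takes finitely many values. Finally $|r_j|\le\sqrt d\,2^{-B}\to0$. So the right side tends to zero in probability. ∎

## D Auxiliary Lemmas

Throughout, $j$ denotes the rank of the sublattice $L$.

**Lemma D.1.** *Let $\Lambda$ be a Euclidean lattice of rank at most $d$.*

*(a) If $L\subseteq\Lambda$ maximizes $t^j/\det L$, then $L$ is primitive, $\lambda_1(\Lambda/L)\ge t$ and $\lambda_1(L^*)\ge1/t$. Here $\Lambda/L$ is the projection of $\Lambda$ orthogonally to $L$.*

*(b) $\Theta(\Lambda)\le(1+3e^{-D^2})\max_LD^{2j}/\det L$.*

*Proof.* (a) Passing to the primitive closure can only decrease the determinant. Adjoining a vector whose projection has length $r$ multiplies the determinant by $r$. Passing to the kernel of a primitive $w\in L^*$ multiplies it by $|w|$. Maximality gives the three claims.

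(b) By packing, a lattice of rank at most $d$ with $\lambda_1\ge D$ has
$$\Theta\le1+\sum_{k\ge1}(2k+3)^de^{-\pi k^2D^2}\le1+e^{-D^2}.$$
Take $L$ from (a) with $t=D$. This bound applies to $\Lambda/L$ and to $D^2L^*$. Poisson summation gives $\Theta(\Lambda)\le\Theta(L)\Theta(\Lambda/L)$ and
$$\Theta(L)\le\Theta(D^{-2}L)=D^{2j}\,\Theta(D^2L^*)/\det L .\qquad∎$$

Fix a scale $1<S\le Q$ and a dimension $N\le d$, and write $\langle y\rangle=(1+|y|^2)^{1/2}$. For $x\in\mathbb R^N$ put $M_x=S^{-2}I+xx^T$ and
$$\|u\|_x^2=u^TM_x^{-1}u=\min_{t\in\mathbb R}\big(S^2|u-tx|^2+t^2\big).\tag{4}$$
Let $\Theta_x$ be the Gaussian sum of $\mathbb Z^N$ in this norm. Let $\det_x$ denote determinants in this norm, while $\det$ remains Euclidean.

From now on, $L$ ranges over primitive sublattices of $\mathbb Z^N$, and $x_{L^\perp}$ is the Euclidean projection of $x$ onto $L^\perp$. Since $M_x^{-1}=S^2(I-S^2xx^T/\langle Sx\rangle^2)$,
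$$J_x(L):=\frac1{\langle Sx\rangle\det_xL}=\frac1{S^j\,\det L\,\langle Sx_{L^\perp}\rangle}.\tag{5}$$

A *rounded* variable is $w_0+Sg$ rounded to the nearest integer. Its *continuous version* is $w_0+Sg+U$, with $U$ uniform on $[-\frac12,\frac12]$. The center $w_0$ is arbitrary.

**Lemma D.2.** *Let $w\in\mathbb R^N$ have independent coordinates, each rounded or continuous. Put $\psi(x)=\mathbb Ee^{-\pi(w^Tx)^2}$. Let $\bar\psi$ be the same quantity with all coordinates continuous.*

*(a) $\bar\psi(x)\le1/\langle Sx\rangle$ and $|\psi(x)-\bar\psi(x)|\le(\Theta_x-1)/\langle Sx\rangle$.*

*(b) Let $T\ge D$ and $\alpha=3\log T/\log S\le1$. There is a sublattice $L_x$, depending only on $x,S,T$, such that*
$$\psi(x)\le2J_x(L_x)^{1-\alpha},\qquad \det\nolimits_xL_x\le T^{-\operatorname{rank}L_x}.$$
*Moreover, $L_x$ is orthogonal to every $k\in\mathbb Z^N$ with $|k|^2/S^2+(k^Tx)^2<T^2$.*

*Proof.* (a) The probability that a rounded variable equals $k$ is the density of its continuous version at $k$. That density is a mixture of Gaussian densities of scale $S$. It therefore suffices to consider
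$$F(k)=S^{-N}\exp\big(-\pi|k-w_0|^2/S^2-\pi(k^Tx)^2\big).$$
Its Fourier transform satisfies $|\widehat F(u)|=\widehat F(0)e^{-\pi\|u\|_x^2}$ and $\widehat F(0)\le1/\langle Sx\rangle$. Apply Poisson summation in the rounded coordinates and integrate over the others. The term $u=0$ gives $\bar\psi$.

(b) Let $L_x$ be the first maximizer of $T^{-j}J_x(L)$ in a fixed enumeration. Comparison with $\{0\}$ gives the determinant bound.

Since $\det L\ge1$, we have $J_x(L)\le S^{-j}$, and so $J_x(L)^\alpha\le T^{-3j}$. Hence, for every $L$,
$$D^{2j}J_x(L)\le T^{-j}J_x(L)^{1-\alpha}\le\big(T^{-j}J_x(L)\big)^{1-\alpha}\le J_x(L_x)^{1-\alpha}.$$
Part (a) gives $\psi\le\Theta_x/\langle Sx\rangle$, so Lemma D.1(b) bounds $\psi$ as claimed.

A vector $k$ as in the statement defines an element of $L_x^*$ of norm at most $(k^TM_xk)^{1/2}<T$. By Lemma D.1(a), this element is zero. ∎

Put $\zeta=1/(d^2q)$, so that $t^\zeta\le2$ whenever $t\le Q^{d^2}$. Every unit sphere has area below 34. The integral $\int_{\mathbb R^r}\langle y\rangle^{-r-1}dy$ is half of such an area, so it is at most 17.

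**Lemma D.3.** *For $1\le j\le N$,*
$$\sum_{\operatorname{rank}L=j}(\det L)^{-N-\zeta}\le D^{O(Nj)}.\tag{6}$$
*Moreover, let $a=a_0+g\in\mathbb R^N$, $1\le A\le D^{O(1)}$, $1\le\Gamma\le Q^{d^2}$ and $x=\Gamma a/S$. Then*
$$\mathbb E\Big[\mathbf 1_{|a|\le3A}\sum_{\operatorname{rank}L=j}(\det\nolimits_xL)^{-N-\zeta}\Big]\le\big(D^{O(N)}\Gamma S^{-N}\big)^j.\tag{7}$$

*Proof.* The vectors in Minkowski's theorem determine the primitive lattice $L$. So the sum in (6) is at most $j^{j(N+1)/2}\big(\sum_{u\ne0}|u|^{-N-\zeta}\big)^j$. By the shell count, the inner sum is at most $4N3^{N-1}/\zeta$.

For (7), use (5). On the given event, $\langle Sx\rangle\le4A\Gamma$. The density of $a_{L^\perp}$ is at most 1, so
$$\mathbb E\langle\Gamma a_{L^\perp}\rangle^{-N-\zeta}\le17\,\Gamma^{-(N-j)}.$$
Now sum with (6) and use $\Gamma^\zeta\le2$. ∎

## E Proof of Theorem 5.2

### E.1 Decoupling the Coefficients from the Inputs

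Let $s=D^{-c}$ for a large absolute constant $c$. Write $Z^\circ=Z_0+sG$, where $Z_0$ is independent of $G$ and has i.i.d. rows $\mathcal N(0,\Sigma_z-\frac{s^2}{2\pi}I)$.

It is likely that $Z^\circ$ and $Z_0$ have Frobenius norm at most $D^2/2$ and smallest singular value at least $D^{-4}$. The first claim is Markov's inequality. For the second, a standard Gaussian matrix with a singular value below $t$ has a row within $\sqrt n\,t$ of the span of the others. This has probability at most $n^{3/2}t$.

Given inputs $Z'$ of full row rank, the trained model is $Z'^T$ times a vector with law
$$\nu_{Z'}=\mathcal N\big((Z'Z'^T)^{-1}Z'\theta,\ \sigma_\xi^2(Z'Z'^T)^{-2}\big).$$
Within distance $D^{-4}/2$ of $Z_0$, the mean and covariance are $D^{O(1)}$-Lipschitz in $Z'$, and the covariance is at least $D^{-O(1)}I$. These exponents do not depend on $c$.

It is likely that $Z$ and $Z^\circ$ are within $sD^3$ of $Z_0$. For large $c$, both $\nu_Z$ and $\nu_{Z^\circ}$ are then within $1/D$ of $\nu_{Z_0}$ in total variation. Also, $\nu_{Z_0}$ is the law of $s(a_0+g)$ for a Gaussian vector $a_0$ independent of $g$. Put
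$$S=sQ,\qquad W_0=QZ_0,\qquad a=a_0+g,\qquad Y^\circ=(W_0+SG)^Ta .$$
We have shown that
$$\widehat\theta\approx\frac sQW^Ta,\qquad \widehat\theta^\circ\approx\frac sQY^\circ.\tag{8}$$

For some $A=D^{O(1)}$ with $A\ge D^2$, it is likely that $\|W_0\|_F\le AS$ and $|a_0|\le A$. We condition on such $Z_0$ and $a_0$. Then $W$ has independent rounded entries and is independent of $a$.

Put $\omega=\ell/\log_2S$. Thus $D=S^\omega$ and $\ell/q\le\omega\le2\ell/q$. In particular, $\omega\phi\le1/C$.

### E.2 The Main Estimate

**Proposition E.1.** *For a large absolute constant $C_1$, let*
$$\Gamma=S^{\tau(1-C_1\omega\phi)},\qquad Y=W^Ta+\frac S{\sqrt2\,\Gamma}\,g' .$$
*Then $Y\approx Y+y$, uniformly over $|y|\le S^{1/3}$.*

We pass from $L^2$ to $L^1$ by Cauchy–Schwarz, in the following form. If $F$ has $L^1$ mass $O(1/D)$ outside a cube of side $SD^{O(1)}$, then for a large enough constant $c'$,
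$$\|F\|_2^2\le S^{-d}D^{-c'd}\quad\Longrightarrow\quad\|F\|_1=O(1/D).\tag{9}$$
The proof uses independence of the columns of $W$ when $2n\le d$, and independence of its rows when $2n$ is sufficiently larger than $d$.

**Case 1: $2n\le d$.** We prove the claim for every $n\ge1$ and every $1\le\Gamma\le S^{\tau(1-c_1\omega)}$, where $c_1$ is a large constant.

Put $\kappa=S\Gamma^{-1/n}D^{-c_\kappa}$. Call $a$ *good* if $1/D\le|a|\le2A$ and $\|u\|_{\Gamma a/S}\ge\kappa$ for all nonzero $u\in\mathbb Z^n$. The bounds on $|a|$ are likely. By (7) with $j=1$ and Markov's inequality, they hold while the last condition fails with probability at most
$$\kappa^{n+\zeta}D^{O(n)}\Gamma S^{-n}\le2D^{(O(1)-c_\kappa)n}.$$
Choose $c_\kappa$ so that $a$ is likely good.

Let $f$ be the density of $Y$ restricted to the event that $a$ is good. Define $\bar Y$ and $\bar f$ in the same way, with the entries of $W$ replaced by their continuous versions. Let $a'$ be an independent copy of $a$, and put $x=\Gamma(a,-a')/S\in\mathbb R^{2n}$.

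The columns are independent. So each of the three inner products $\int f^2$, $\int f\bar f$ and $\int\bar f^2$ has the form
$$(\Gamma/S)^d\ \mathbb E\Big[\mathbf 1_{a,a'\text{ good}}\prod_{k=1}^d\psi_k(x)\Big],$$
with $\psi_k$ as in Lemma D.2. By part (a) of that lemma,
$$\Big|\prod_k\psi_k-\prod_k\bar\psi_k\Big|\le\langle Sx\rangle^{-d}(\Theta_x^d-1).$$
Since $\langle Sx\rangle\ge\Gamma/D$, this gives
$$\|f-\bar f\|_2^2\le3(D/S)^d\ \mathbb E\big[\mathbf 1_{a,a'\text{ good}}(\Theta_x^d-1)\big].\tag{10}$$

For good $a$ and $a'$, formula (4) shows that every nonzero vector of $\mathbb Z^{2n}$ has $x$-norm at least $\kappa$. Minkowski's theorem then gives $\det_xL\ge(\kappa/D)^j$. In Lemma D.1(b), only sublattices with $\det_xL\le D^{2j}$ matter. For these,
$$(\det\nolimits_xL)^{-d}\le(D/\kappa)^{j(d-2n)}\,D^{2j}\,(\det\nolimits_xL)^{-2n-\zeta}.$$
Raise Lemma D.1(b) to the power $d$, replace the maximum by a sum, and apply (7) with $N=2n$. The expectation in (10) is at most
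$$6de^{-D^2}+\sum_{j\ge1}\big(D^{O(d)}\kappa^{-(d-2n)}\Gamma S^{-2n}\big)^j .$$
The bracket equals $D^{O(d)}S^{-d}\Gamma^{d/\tau}$, which is at most $D^{(O(1)-c_1)d}$. The first term is at most $D^{-c_1d}$, because $D\ge d$ and $D$ is large.

For large $c_1$, (9) gives $Y\approx\bar Y$. Given a good $a$, the vector $\bar Y$ has an independent isotropic Gaussian summand of scale $S|a|\ge S/D$. So (3) proves the claim.

**Case 2: $2n\ge d+c_2\omega d$,** where $c_2$ is a large constant. Use Lemma D.2(b) with $N=d$ and $T=3A$, so that $\alpha=O(\omega)$. Its last assertion, applied to the rows of $W$, gives
$$\|W\|_F\le2AS\ \text{ and }\ |Wt|\le A\quad\Longrightarrow\quad L_t\subseteq\ker W.\tag{11}$$

*Step 1: the kernel has no short vector.* Define $h$ by $Sh=S^{\phi(1-c_h\omega\phi)}$. Call $W$ *good* if $\|W\|_F\le2AS$ and every nonzero integer vector in $\ker W$ is longer than $h$. The norm bound is likely, so assume it.

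Let $u$ be a shortest nonzero integer vector in $\ker W$. If $L_u\ne\{0\}$, Minkowski's theorem gives a nonzero $u'\in L_u$ with $\|u'\|_u\le\sqrt d/T$. Then
$$|u'|^2\le(S^{-2}+|u|^2)\,d/T^2<|u|^2 .$$
By (11), $u'\in\ker W$, a contradiction. So $L_u=\{0\}$.

For a fixed $u$ with $L_u=\{0\}$, Lemma D.2(b) gives $\Pr(Wu=0)\le2^n(S|u|)^{-n(1-\alpha)}$. By the shell count, the sum of these bounds over $0<|u|\le h$ is at most
$$D^{O(d)}S^{-d}(Sh)^{d-n(1-\alpha)}\le D^{O(d)}S^{-d+d(1-c_h\omega\phi)(1+\alpha\phi)}.$$
For large $c_h$ this is at most $1/D$. Hence $W$ is likely good.

*Step 2: high frequencies are small.* Let $f$ be the density of $Y$ restricted to the event that $W$ is good. Integrating over $a$ and $g'$ gives
$$|\widehat f(t)|^2\le e^{-\pi S^2|t|^2/\Gamma^2}\Big(\mathbb E\big[\mathbf 1_{W\text{ good}}\,e^{-\pi|Wt|^2}\big]\Big)^2 .$$
If no good matrix has $|Wt|\le A$, the expectation is at most $e^{-\pi A^2}$. Otherwise, (11) and Minkowski's theorem give $\det L_t\ge(h/D)^{\operatorname{rank}L_t}$.

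Put $p=2n(1-\alpha)$. Applying Lemma D.2(b) to each row, we obtain in both situations
$$|\widehat f(t)|^2\le e^{-\pi S^2|t|^2/\Gamma^2}\Big(e^{-2\pi A^2}+4^n\sum_{L:\ \det L\ge(h/D)^j}J_t(L)^p\Big).$$
For large $c_2$ we have $p-d\ge c_2\omega d/2\ge1/q\ge\zeta$. We integrate over $|t|\ge S^{-1/2}/d$ and bound three contributions.

- The term $e^{-2\pi A^2}$ contributes at most $(\Gamma/S)^de^{-2\pi A^2}\le S^{-d}e^{-D^4}$.
- The lattice $L=\{0\}$ contributes at most $4^n\cdot34q\,S^{-d}(S^{1/2}/d)^{-(p-d)}\le S^{-d}D^{(O(1)-c_2/6)d}$.
- A lattice of rank $j\ge1$ contributes at most $4^n\cdot17\,S^{-d}\,\Gamma^jS^{-jp}(\det L)^{-p}$. To see this, integrate the Gaussian factor along the span of $L$, and integrate $\langle St_{L^\perp}\rangle^{-p}$ over $L^\perp$.

In the last item, use $(\det L)^{-p}\le(h/D)^{-j(p-d-\zeta)}(\det L)^{-d-\zeta}$ and (6). The total over nonzero lattices is at most
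$$S^{-d}\sum_{j\ge1}\Big(\frac{D^{O(d)}\,\Gamma}{S^d(Sh)^{p-d}}\Big)^j .$$
Since $d+(2n-d)\phi=\tau$ and $p-d\le n$, the denominator is at least $S^{\tau(1-2\alpha-c_h\omega\phi)}$. Also $\tau\ge d$ in this case. So the bracket is at most $D^{(O(1)-C_1)d}$.

Choosing $c_2$ and $C_1$ large gives, with $c'$ as in (9),
$$\int_{|t|\ge S^{-1/2}/d}|\widehat f(t)|^2\,dt\le S^{-d}D^{-c'd}.\tag{12}$$

*Step 3: filtering.* Let $F_r(y)=\sin^2(\pi ry)/(\pi^2ry^2)$ be the Fejér density, whose Fourier transform is $(1-|t|/r)_+$. With $r=S^{-1/2}$, let $\Phi$ be the $d$-fold tensor power of the de la Vallée Poussin kernel $(dF_r-F_{r/d})/(d-1)$. It has these properties:

- $0\le\widehat\Phi\le1$, and $\widehat\Phi=1$ on $[-r/d,r/d]^d$.
- $\|\Phi\|_1\le\big(\frac{d+1}{d-1}\big)^d\le9$.
- The mass of $|\Phi|$ outside $[-S,S]^d$ is $O(dS^{-1/2})$.
- Each partial derivative of $\Phi$ has $L^1$ norm $O(r)$.

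By (12), Plancherel's theorem and (9), $\|f-f*\Phi\|_1=O(1/D)$. A shift by $|y|\le S^{1/3}$ changes $f*\Phi$ by $O(dS^{-1/6})=O(1/D)$ in $L^1$. This proves the claim.

**Case 3: $d<2n<d+c_2\omega d$.** Put $n_0=\lfloor d/2\rfloor$. Then $n-n_0\le2n-d<c_2\omega d$, so
$$\frac{n_0d}{d-n_0}\ge\tau(1-2c_2\omega)^2 .$$
If $C_1\ge c_1+4c_2$, Case 1 applies to the part of $Y$ formed by the first $n_0$ rows and the noise term. The other rows add an independent vector, which preserves the conclusion. ∎

### E.3 Completing the Proof

Since $\tau\ge2$, we have $\Gamma\ge S$. So it is likely that $|Y-Y^\circ|\le D^{O(1)}$. It is also likely that $|S^{1/4}g''|\le S^{1/3}$ and $|a|\ge1/D$. Therefore
$$Y\approx Y+S^{1/4}g''\approx Y^\circ+S^{1/4}g''\approx Y^\circ.\tag{13}$$
The first step is Proposition E.1. The other two follow from (3), since $Y^\circ$ given $a$ is an isotropic Gaussian of scale $S|a|$.

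Next, $\log_2\Gamma=\tau(q-c\ell-C_1\phi\ell)$. For large $C$, the assumed range of $B$ therefore gives
$$D^3/s^2\le2^B\le\Gamma/D^4 .$$
It is likely that $\frac sQY$ and $\frac sQW^Ta$ differ by at most $D/\Gamma$. They then round to the same point, unless a coordinate of $\frac sQY$ is within $D/\Gamma$ of a rounding boundary.

By (13), we may bound the probability of this exception using $\frac sQY^\circ$. Given $a$ with $|a|\ge1/D$, its coordinates have unimodal densities bounded by $D/s^2$. The probability is thus at most $2d(D/\Gamma)(2^B+D/s^2)=O(1/D)$.

Combining this with (8), (13) and (3),
$$[\widehat\theta]_B+2^{-B}U\approx\big[\tfrac sQY\big]_B+2^{-B}U\approx\big[\tfrac sQY^\circ\big]_B+2^{-B}U\approx\tfrac sQY^\circ\approx\widehat\theta^\circ .\qquad∎$$

### E.4 Proof of Proposition 5.3

As in Appendix E.1, it is likely that the singular values of $Z^\circ$ lie in $[D^{-4},D^2]$. Given $Z^\circ$, the two models are then Gaussian with mean $\theta$. Their covariances are $\sigma_\xi^2(Z^TZ)^{-1}$ and $\sigma_\xi^2(Z^{\circ T}Z^\circ)^{-1}$.

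These matrices are at least $D^{-O(1)}I$ and differ by at most $D^{O(1)}/Q$. Hence $\widehat\theta\approx\widehat\theta^\circ$. Round both, add $2^{-B}U$, and apply (3) to $\widehat\theta^\circ$. ∎

## F Proof of Theorem 5.4

We use the decomposition $Z^\circ=Z_0+sG$ of Appendix E.1. It is likely that $W$ has rank $n$ and $\|W\|_F\le QD^2$. Given $Z_0$, its entries are independent rounded variables of scale $S$.

### F.1 Recovering the Subspace

Define $\vartheta\le1$ by $Q/\vartheta=Q^{\phi(1+c_3\omega\phi)}$, for a large constant $c_3$. Let $\mathcal K=\ker W\cap\mathbb Z^d$. We show that $\lambda_1(\mathcal K^*)>\vartheta$ is likely.

This suffices for part 1. By transference, $\ker W$ is then spanned by integer vectors of length at most $\mu=d/\vartheta$. Since $\log_2(Q\mu)\le\phi q+O(\phi^2\ell)$, Lemma C.1 applies.

The lattice $\mathcal K^*$ is the projection of $\mathbb Z^d$ onto $\ker W$. If $\lambda_1(\mathcal K^*)\le\vartheta$, some $u\in\mathbb Z^d$ lies outside the row space of $W$ but within distance $\vartheta$ of it. Subtracting an integer combination of the rows makes $|u|\le QD^3$.

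Appending $u$ as a row gives an $(n+1)\times d$ matrix with full row rank, Frobenius norm at most $2QD^3$ and smallest singular value at most $\vartheta$. Let $\mathcal B$ be the set of such matrices. We claim that any matrix $V$ of this size with independent rounded entries satisfies
$$\Pr(V\in\mathcal B)\le D^{O(d)}(Q/\vartheta)^{\,n-d(1-\alpha)}.\tag{14}$$
Here $\alpha=O(\omega)$ comes from Lemma D.2(b) with $N=n+1$ and $T=3D^3/s$.

Let $\mathcal X=\{x:L_x=\{0\},\ 1/\vartheta\le|x|\le3/\vartheta\}$. Since the columns of $V$ are independent,
$$\mathbb E\int_{\mathcal X}e^{-\pi|V^Tx|^2}dx\le(6/\vartheta)^{n+1}\,2^d\,(S/\vartheta)^{-d(1-\alpha)}.$$
Suppose that $V\in\mathcal B$, and take a unit vector $x_0$ with $|V^Tx_0|\le\vartheta$. Consider the cylinder
$$\{tx_0+y:\ 1/\vartheta\le t\le2/\vartheta,\ \ y\perp x_0,\ \ |y|\le1/(2QD^3)\}.$$
On it, $|V^Tx|\le3$. By Lemma D.2(b), $L_x$ is orthogonal to all columns of $V$. They span $\mathbb R^{n+1}$, so $L_x=\{0\}$.

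The cylinder therefore lies in $\mathcal X$, and the integral is at least $e^{-9\pi}\vartheta^{-1}(QD^4)^{-n}$. Markov's inequality proves (14).

Now cover the ball $|u|\le QD^3$ by $D^{O(d)}$ cubes of side $S$. A rounded vector centered in such a cube gives probability at least $(O(S))^{-d}$ to each integer point of the cube. Applying (14) once for each cube,
$$\sum_u\Pr\left(\begin{bmatrix}W\\u^T\end{bmatrix}\in\mathcal B\right)\le D^{O(d)}Q^d(Q/\vartheta)^{\,n-d(1-\alpha)}=D^{O(d)}Q^{\,d-d(1+c_3\omega\phi)(1-\alpha\phi)} .$$
For large $c_3$ this is at most $1/D$. This proves part 1.

### F.2 Recovering the Inputs

Assume that $d-n\ge C\ell$.

*The rows of $W$ generate all integer points in their span.* Given $Z_0$, each entry has a unimodal law with atoms of size at most $1/S$. So it takes any given residue modulo a prime $p$ with probability at most $1/p+1/S\le2/3$.

Let $\delta_i$ be the leading $i\times i$ minor of $W$, with $\delta_0=1$. All these minors are nonzero except with probability at most $n/S$. It is likely that they are at most $(QD^2)^n$ in absolute value, and then each has at most $D$ prime divisors. We count only such outcomes.

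If the claim fails, then for some prime $p$ and some $i$, row $i$ lies in the span of the earlier rows modulo $p$. In particular $p\mid\delta_i$. Condition on the earlier rows.

- For each of the at most $D$ primes dividing $\delta_{i-1}$, this event has probability at most $(2/3)^{d-i+1}$.
- For the other primes, condition also on the first $i$ entries of row $i$. This fixes $\delta_i$ and leaves at most $D$ primes. For each of them, the other $d-i$ entries are prescribed modulo $p$.

The total probability is at most $2nD(2/3)^{d-n}\le1/D$.

*The rows are the only short combinations.* For $k\in\mathbb Z^n$, the variable $N(k)=|\Sigma_z^{-1/2}Z^{\circ T}k|^2$ has law $|k|^2\chi_d^2$. It is likely that $N(k)\le1.25d$ whenever $|k|=1$. By the singular value bound in Appendix E.1, $N(k)\le1.5d$ forces $|k|^2\le D^{12}$.

Fix an integer $r\ge2$. We use the Chernoff bound $\Pr(\chi_d^2\le td)\le(te^{1-t})^{d/2}$ with $t=1.5/r$.

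- If $r\le4\cdot10^4$, at most $(2d+1)^r$ vectors have $|k|^2=r$. Each has $N(k)\le1.5d$ with probability at most $0.97^{d/2}$.
- If $r>4\cdot10^4$, their number is at most $e^{\pi d}\big(\sum_{i\in\mathbb Z}e^{-\pi di^2/r}\big)^n\le e^{\pi d}(1+\sqrt{r/d})^d$. Their total probability is at most $\big(47(r^{-1/2}+d^{-1/2})\big)^d\le2^{-d}$.

Since $d\ge C\ell$, it is likely that $N(k)>1.5d$ whenever $|k|^2\ge2$. Replacing $Z^\circ$ by $Z$ changes every $N(k)$ by a factor $1\pm D^{O(1)}/Q$. This proves part 2. ∎

## G Proofs for Section 5.3

*Proof of Theorem 5.6.* Choose a constant $K$ that satisfies the earlier requirements and such that $|\boldsymbol\beta|$ and all $|\boldsymbol\theta_j|$ are at most $K$ with probability $1-o(1)$. Take $\varepsilon=1/(md)$. Then $\ell=O(\log d)$. If $\gamma_{\mathrm{src}}>1$, then $\Delta\to0$ and eventually $d-\widetilde n\ge C\ell$.

Say that one kind of source observation *simulates* another if a randomized map, not depending on $\boldsymbol\theta$, reproduces the second to within $O(\varepsilon)$ in total variation for all $|\boldsymbol\theta|\le K$. The optimal error of the first kind is then at most that of the second plus $o(1)$.

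To see this, take the optimal estimator of $\boldsymbol\Sigma_{\mathbf x}^{1/2}\boldsymbol\beta$ for the second kind, and project it onto the ball of radius $K\|\boldsymbol\Sigma_{\mathbf x}\|^{1/2}$. On the event above, the projection makes the loss bounded and does not increase it. The complementary event contributes $o(1)$. Running this estimator on $m$ simulated observations costs a further $O(m\varepsilon)=o(1)$.

Theorem 5.2 and Proposition 5.3 give simulation in both directions between stored and ideal models. This proves the first and third claims. For the second claim we give both simulations.

- *From the ideal dataset to the stored model.* Round the inputs, train, and round the weights. The label mean differs from the required one by $(\mathbf Z^\circ-\mathbf Z)\boldsymbol\theta$, which costs at most $dK^22^{-q}\le\varepsilon$ in total variation.
- *From the stored model to the ideal dataset.* Recover the inputs by Theorem 5.4. Give them a uniformly random order and random signs, and label them with the stored model. With probability at least $1-\varepsilon$, the result is within $D^{O(1)}2^{-q}$ of a randomly signed and permuted ideal dataset. The latter has the ideal law, which is Gaussian with covariance at least $D^{-O(1)}\mathbf I$. Finally, add Gaussian noise of scale $2^{-q/2}$ to all entries. By (3), this noise hides the discrepancy and changes the ideal law by $O(\varepsilon)$. ∎

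*Proof of Proposition 5.7.* Given the ideal datasets, the posterior covariance of $\boldsymbol\beta$ is
$$\Big(\sigma_\xi^{-2}\sum_j\mathbf Z_j^{\circ T}\mathbf Z_j^\circ+\frac db\mathbf I\Big)^{-1}.$$
The Marchenko–Pastur law gives the limit of its expected trace.

For the ideal models, put $\rho=\min(1,\widetilde n/d)$ and $\mathbf e_j=\widehat{\boldsymbol\theta}_j^\circ/\rho-\boldsymbol\beta$. Given $\boldsymbol\beta$, these vectors are independent and centered, and their laws are invariant under rotations that fix $\boldsymbol\beta$.

The fraction of $|\boldsymbol\beta|^2$ in a training subspace is $\mathrm{Beta}(\frac{\widetilde n}2,\frac{d-\widetilde n}2)$ when $\widetilde n<d$, and is 1 otherwise. The noise part of the model has a uniform direction. Its squared norm has the law of $\sigma_\xi^2\chi^2_{\min(\widetilde n,d)}/\chi^2_{|d-\widetilde n|+1}$, with independent numerator and denominator. Hence $\mathbb E|\mathbf e_j|^2\to\nu$ and, in probability,
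$$|\boldsymbol\beta|^2\to b,\qquad|\mathbf e_j|^2\to\nu,\qquad\boldsymbol\beta^T\mathbf e_j\to0,\qquad\mathbf e_j^T\mathbf e_k\to0\quad(j\ne k).$$

The joint law of $\boldsymbol\beta$ and the models is orthogonally invariant, so the posterior mean lies in the span of the models. By the limits above, the squared distance from $\boldsymbol\beta$ to this span tends to $b\nu/(\nu+mb)$ in probability. Fatou's lemma gives the lower bound. The estimator $\frac b{\nu+mb}\sum_j\widehat{\boldsymbol\theta}_j^\circ/\rho$ attains it. ∎
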